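\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\game}{\mathcal G}
\newcommand{\re}[1]{\xrightarrow{#1}}
\newcommand{\up}{{\uparrow}}

\title{A Short Proof of Ohlmann's Characterization of Positionality,\\
and the Removal of the Neutral Color}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A valuation is positional if, on every edge-colored game graph, finite or infinite, the protagonist has one memoryless strategy that is optimal from all vertices.
Ohlmann proved that valuations with well-ordered monotone universal graphs are positional, and that the converse holds when there is a neutral color.

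We give a short proof of this theorem in which both directions use the same operation, folding a graph onto representatives of a partition of its vertices.
Positionality provides folds that do not increase values, and Zermelo's well-ordering construction, recently used by Sun for prefix-independent objectives, turns such folds into universal graphs.

The neutral color enters this proof at only one point.
A separate argument, based on a majority vote, then removes it.
Hence the characterization holds for all valuations, and adding a neutral color preserves positionality, as Ohlmann conjectured.
\end{abstract}

\section{Introduction}

\paragraph{Games.}
A game of infinite duration takes place on a directed graph with colored edges, each of whose vertices is owned by Eve or by Adam.
The owner of the current vertex picks the next edge, and a valuation assigns to the resulting infinite word a cost that Eve pays.
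The valuation is \emph{positional} if in every game, of any cardinality, Eve can fix one edge at each of her vertices so as to play optimally from all starting vertices.
Nothing is required of Adam's strategies.

\paragraph{Characterizations.}
Positionality for both players at once was characterized by Gimbert and Zielonka~\cite{GZ05} on finite graphs, and by Colcombet and Niwi\'nski~\cite{CN06} for prefix-independent objectives on infinite ones.
For Eve alone, Ohlmann~\cite{Ohl23} showed that the existence of well-ordered monotone universal graphs is sufficient, and that it is necessary if the valuation has a neutral color.
Sufficiency follows a method of Emerson and Jutla~\cite{EJ91} and Klarlund~\cite{Kla92}.
Necessity is the harder direction.

\paragraph{Known proofs.}
To order the vertices of a graph, Ohlmann builds a game in which Adam offers sets of vertices and Eve selects from them.
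He converts a positional strategy into new neutral edges, closes the graph under neutral paths, and takes a quotient.
Casares and Ohlmann~\cite{CO25} extend this method to strategies with memory.
For finite graphs and prefix-independent objectives, there is also a proof by saturation with neutral edges~\cite[Lemma~2.2]{OS26}.

The closest work to ours is that of Sun~\cite{Sun26}, on unions of objectives.
For a positional prefix-independent objective, Lemma~4.1 there constructs well-ordered monotone graphs whose edges carry words of length at least two.
It uses a variant of Ohlmann's game, and obtains the order by repeatedly removing the element that Eve selects.
This is Zermelo's construction of a well-order from a choice function~\cite{Zer04}.

\paragraph{Neutral colors.}
Ohlmann conjectured that adding a neutral color always preserves positionality, so that his hypothesis would be superfluous.
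The question goes back to Kopczy\'nski~\cite{Kop08}.
It has been settled for $\omega$-regular objectives~\cite{CO26}, and the general case is recorded as open in~\cite{OS26}.

\paragraph{Our approach.}
Partition the vertices of a graph, keep one representative of each class, and redirect every edge to the representative of its target.
We say that a valuation \emph{folds} if the representatives can always be chosen so that no value increases.
With a neutral color, positionality gives folding at once: let Eve choose the representatives.
Folding is a form of choice that respects values, and Zermelo's construction converts it into a well-order that respects values.
Section~\ref{sec:main} proves Ohlmann's theorem in this way, for arbitrary valuations.

Section~\ref{sec:neutral}, which is not needed for that theorem, shows that every positional valuation folds, with or without a neutral color.
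This removes the hypothesis and proves the conjecture.

\paragraph{Comparison with earlier proofs.}
Our proof of sufficiency is Ohlmann's, expressed through folds.
For necessity we keep his idea of selecting from all subsets, but the added neutral edges, the closure under neutral paths and the quotient all disappear.
So does the analysis of plays with long or infinite neutral stretches.

The recursion and the replay of paths in Lemma~\ref{lem:order} already occur in~\cite[Lemma~4.1]{Sun26}, and we claim no novelty for these two steps.
Sun combines them with a splitting of vertices by first letters, chains that spell words, and a passage to downward-closed sets justified by a splicing lemma.
Section~\ref{sec:main} needs none of these.
It also covers quantitative and prefix-dependent valuations, which that lemma does not.

Two ideas of Section~\ref{sec:neutral} have counterparts in~\cite[Lemmas~4.3 and~4.4]{Sun26}: fixing choices at non-adjacent vertices, and using two copies of a graph to leave two choices per vertex.
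Sun then continues with a five-coloring.
Our folded graphs may have infinite chromatic number, and we use instead a majority vote among three copies.
To our knowledge, this step and the resulting unconditional theorem are new.

\section{Preliminaries}

We use the definitions of~\cite{Ohl23}, work in ZFC, and fix a nonempty set $C$ of colors.

\paragraph{Graphs.}
A \emph{graph} $G$ consists of a set $V(G)$ and a set of edges $v \re c v'$, with $v,v' \in V(G)$ and $c \in C$, such that every vertex has an outgoing edge.
Its cardinality is that of $V(G)$.
Paths are infinite unless stated otherwise, and the \emph{coloration} of a path is its sequence of colors.
A \emph{morphism} $\phi : G \to G'$ is a map on vertices such that $\phi(v) \re c \phi(v')$ in $G'$ whenever $v \re c v'$ in $G$.

A \emph{valuation} is a map $\val : C^\omega \to X$, where $X$ is a complete linear order.
We write $\val_G(v)$ for the supremum of $\val(w)$ over the colorations $w$ of paths from $v$ in $G$.
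Morphisms preserve colorations, so they satisfy
\[
  \val_G(v) \le \val_{G'}(\phi(v)).
\]
A morphism is \emph{$\val$-preserving} if equality holds for all $v$.

\paragraph{Games.}
A \emph{game} $\game$ consists of a graph $G$, a partition of $V(G)$ between Eve and Adam, and a valuation.
A \emph{strategy} from $v_0$ is a graph $S$ with a morphism $\pi : S \to G$ and a vertex $s_0 \in \pi^{-1}(v_0)$, such that Adam's edges lift: if $\pi(s)$ belongs to Adam and $\pi(s) \re c v'$ in $G$, then $s \re c s'$ in $S$ for some $s' \in \pi^{-1}(v')$.
Its value is $\val_S(s_0)$, and $\val_\game(v_0)$ is the infimum of the values of strategies from $v_0$.

A \emph{positional strategy} is a graph $P$ on $V(G)$ whose edges belong to $G$ and include all those that leave Adam's vertices.
With the identity morphism, it is a strategy from every vertex.
It is \emph{optimal} if $\val_P(v) = \val_\game(v)$ for all $v$.
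A valuation is \emph{positional} if every game with this valuation has an optimal positional strategy.

\paragraph{Neutral colors.}
A color $\eps$ is \emph{neutral} if inserting finitely many copies of $\eps$ before each letter of a word never changes its value, and $\val(u\eps^\omega) = \min_{w \in C^\omega} \val(uw)$ for all $u \in C^*$.
Section~\ref{sec:main} uses only one consequence of this definition:
\begin{equation}\label{eq:N}\tag{N}
  \val(\eps c_0 \eps c_1 \dots) = \val(c_0 c_1 \dots)
  \qquad \text{for all } c_0 c_1 \dots \in C^\omega .
\end{equation}

\section{The characterization}\label{sec:main}

\subsection{Universality, monotonicity, and folding}

\paragraph{Universal and monotone graphs.}
For a cardinal $\kappa$, a graph $U$ is \emph{$(\kappa,\val)$-universal} if it receives a $\val$-preserving morphism from each graph of cardinality less than $\kappa$.
A graph $U$ is \emph{well-monotone} if its vertices carry a well-order such that
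\[
  u \ge v \re c v' \ge u' \quad\Longrightarrow\quad u \re c u'.
\]
If $u \ge v$ in such a graph, every coloration from $v$ is also a coloration from $u$, so $\val_U(u) \ge \val_U(v)$.

\begin{theorem}[{Ohlmann~\cite[Theorem~3.1]{Ohl23}}]\label{thm:main}
A valuation $\val$ that has a well-monotone $(\kappa,\val)$-universal graph for every cardinal $\kappa$ is positional.
Conversely, a positional valuation with a neutral color has such a graph for every $\kappa$.
\end{theorem}

\paragraph{Folding.}
Let $S$ be a graph and $\pi : V(S) \to I$ a surjection onto a set.
A \emph{section} $r$ of $\pi$ picks a representative $r(i)$ in each fiber $\pi^{-1}(i)$.
It defines the \emph{folded graph} $S_r$, with vertex set $I$ and edges
\[
  i \re c \pi(s') \qquad \text{for each edge } r(i) \re c s' \text{ of } S.
\]
The section is \emph{safe} if
\[
  \val_{S_r}(\pi(s)) \le \val_S(s) \qquad \text{for all } s \in V(S).
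\]
We say that $\val$ \emph{folds} if a safe section exists for all $S$ and $\pi$.

For example, suppose that $(ab)^\omega$ has a smaller value than both $a^\omega$ and $b^\omega$.
Then $\val$ does not fold, since the two vertices of the cycle $s \re a s' \re b s$ cannot be merged safely.

\subsection{From structure to positionality}

The representatives are chosen as low as possible in a universal graph.

\begin{proof}[Proof of Theorem~\ref{thm:main}, first part]
Let $\game$ be a game on a graph $G$.
For each vertex $v$ and each $x \in X$ that is the value of a strategy from $v$, choose one such strategy.
Let $S$ be their disjoint union, with its morphism $\pi : S \to G$.
This map is onto, since $G$ itself is a strategy from every vertex.
Take a $\val$-preserving morphism $\phi$ from $S$ to a well-monotone graph $U$, and let $r(v)$ minimize $\phi$ on $\pi^{-1}(v)$.

The graph $S_r$ is a positional strategy, because $\pi$ is a morphism and Adam's edges lift at each $r(v)$.
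Moreover, $\phi \circ r$ is a morphism from $S_r$ to $U$: an edge $r(v) \re c s'$ gives
\[
  \phi(r(v)) \re c \phi(s') \ge \phi(r(\pi(s'))),
\]
and $U$ is monotone.
Thus, for every $s \in \pi^{-1}(v)$,
\[
  \val_{S_r}(v) \le \val_U(\phi(r(v))) \le \val_U(\phi(s)) = \val_S(s).
\]
Taking the infimum over the initial vertices $s$ of the chosen strategies from $v$ gives $\val_{S_r}(v) \le \val_\game(v)$.
So $S_r$ is optimal.
\end{proof}

\subsection{From positionality to structure}

The first lemma contains the only use of games and of the neutral color in this direction.

\begin{lemma}\label{lem:fold}
A positional valuation satisfying~\eqref{eq:N} for some color $\eps$ folds.
\end{lemma}

\begin{proof}
Given $S$ and $\pi : V(S) \to I$, consider the game on $I \sqcup V(S)$ in which Eve owns $I$, with edges
\[
  \pi(s) \re\eps s \quad \text{for } s \in V(S),
  \qquad\qquad
  s \re c \pi(s') \quad \text{for } s \re c s' \text{ in } S.
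\]
Eve can follow $S$ in this game.
Formally, replace each vertex $s$ of $S$ by an edge $s^- \re\eps s$, where $s^-$ takes over the incoming edges, and map $s^-$ to $\pi(s)$ and $s$ to itself.
Started at $s^-$, this is a strategy from $\pi(s)$, of value $\val_S(s)$ by~\eqref{eq:N}.

Let $P$ be an optimal positional strategy, and let $r(i)$ be a successor of $i$ in $P$.
Each edge $i \re c j$ of $S_r$ expands to $i \re\eps r(i) \re c j$ in $P$.
By~\eqref{eq:N} and optimality,
$\val_{S_r}(\pi(s)) \le \val_P(\pi(s)) \le \val_S(s)$.
\end{proof}

Given a well-order on the vertices of a graph $G$, the \emph{monotone closure} $\overline G$ has the same vertices, and an edge $u \re c u'$ whenever $u \ge v \re c v' \ge u'$ for some edge $v \re c v'$ of $G$.
It contains $G$ and is well-monotone.

\begin{lemma}\label{lem:order}
If $\val$ folds, then the vertices of any graph $G$ can be well-ordered so that the identity $G \to \overline G$ is $\val$-preserving.
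\end{lemma}

\begin{proof}
Let $S$ have as vertices the pairs $(A,v)$ with $v \in A \subseteq V(G)$, and an edge $(A,v) \re c (A',v')$ whenever $v \re c v'$ in $G$.
The second projection is a morphism, so $\val_S(A,v) \le \val_G(v)$.
The first projection, onto the nonempty subsets of $V(G)$, has a safe section $r(A) = (A,f(A))$.
Thus $A \re c A'$ in $S_r$ exactly when $G$ has a $c$-edge from $f(A)$ into $A'$, and
\begin{equation}\label{eq:bound}
  \val_{S_r}(A) \le \val_G(v) \qquad \text{for all } v \in A.
\end{equation}

By transfinite recursion, put $x_\alpha = f(V(G) \setminus \{x_\beta \mid \beta < \alpha\})$ until no vertex is left, and order the vertices by their indices.
Writing $\up v = \{u \mid u \ge v\}$, we have $f(\up v) = v$ for every $v$.

A path from $u$ in $\overline G$ with coloration $c_0 c_1 \dots$ is witnessed by edges $v_n \re{c_n} v_n'$ of $G$ such that
\[
  u \ge v_0 \re{c_0} v_0' \ge v_1 \re{c_1} v_1' \ge v_2 \ \cdots
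\]
Since $f(\up v_n) = v_n$ and $v_n' \in \up v_{n+1}$, the sequence
$\up v_0 \re{c_0} \up v_1 \re{c_1} \cdots$ is a path in $S_r$.
As $u \in \up v_0$, inequality~\eqref{eq:bound} gives $\val(c_0 c_1 \dots) \le \val_G(u)$.
Hence $\val_{\overline G}(u) \le \val_G(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, second part]
Let $G$ be the disjoint union of all graphs whose vertex set is an ordinal less than $\kappa$.
Every graph of cardinality less than $\kappa$ is isomorphic to a summand, so $G$ is $(\kappa,\val)$-universal.
By Lemmas~\ref{lem:fold} and~\ref{lem:order}, so is the well-monotone graph $\overline G$, for a suitable well-order.
\end{proof}

\section{Removing the neutral color}\label{sec:neutral}

\subsection{Statement of the result}

We now show that hypothesis~\eqref{eq:N} can be dropped from Lemma~\ref{lem:fold}.

\begin{theorem}\label{thm:fold}
Every positional valuation folds.
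\end{theorem}

Using this in place of Lemma~\ref{lem:fold} in the proof of Theorem~\ref{thm:main} gives an unconditional characterization.

\begin{corollary}\label{cor:iff}
A valuation $\val$ is positional if and only if it has a well-monotone $(\kappa,\val)$-universal graph for every cardinal $\kappa$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:fold}}

Fix a positional valuation $\val$.
In the lemmas below, $S$ is any graph and $\pi : V(S) \to I$ is any surjection.

\paragraph{Proof overview.}
In Lemma~\ref{lem:fold}, both players make a choice for each color of $S$, and one of these choices is recorded by $\eps$.
Without $\eps$, there is still room for both choices if the vertices to be merged are never adjacent.
We arrange this by taking several copies of $S$ and changing copy at each step, which gives one section per copy.
With two copies, this leaves two candidates in each fiber.
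With three copies, a majority decides between the two candidates.

\paragraph{First step: non-adjacent vertices.}
Call a vertex \emph{merged} if its fiber has at least two elements.

\begin{lemma}\label{lem:independent}
If no edge of $S$ has both endpoints merged, then $\pi$ has a safe section.
\end{lemma}

The proof uses a classical fact on blockers~\cite{EF70}, which we reprove in passing: a set that meets every transversal of a family contains a member of the family.

\begin{proof}
Let $L$ be the set of vertices that are not merged, and identify each $t \in L$ with $\pi(t)$.
For a merged vertex $s$, the set $N(s) = \{(c,t) \mid s \re c t\}$ is a nonempty subset of $C \times L$.
Consider the game in which Adam owns $L$ and Eve owns the nonempty sets $T \subseteq C \times L$.
Its edges are those of $S$ within $L$, together with
\[
\begin{array}{ll}
  t \re c T & \text{if } t \re c s \text{ in } S \text{ for some merged } s \text{ with } T \cap N(s) \neq \varnothing,\\[2pt]
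  T \re c t & \text{if } (c,t) \in T.
\end{array}
\]
Every vertex has an outgoing edge, as one may take $T = N(s)$ in the first line.

Again Eve can follow $S$.
Form the graph whose vertices are those of $L$ and the pairs $(T,s)$ with $s$ merged and $T \cap N(s) \neq \varnothing$.
Give it the edges of $S$ within $L$, the edges $t \re c (T,s)$ for $t \re c s$ in $S$, and the edges $(T,s) \re c t$ for $(c,t) \in T \cap N(s)$.
Fixing $L$ and sending $(T,s)$ to $T$ makes this graph a strategy, while fixing $L$ and sending $(T,s)$ to $s$ is a morphism to $S$.
Hence an optimal positional strategy $P$ satisfies
\begin{equation}\label{eq:P}
  \val_P(t) \le \val_S(t) \ \text{ for } t \in L,
  \qquad
  \val_P(T) \le \val_S(s) \ \text{ if } T \cap N(s) \neq \varnothing .
\end{equation}
For each $T$, choose $g(T) = (c,t) \in T$ such that $T \re c t$ in $P$.

Let $i \in I \setminus L$.
Call $T$ a \emph{transversal} of $i$ if it meets $N(s)$ for every $s \in \pi^{-1}(i)$, and put
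\[
  M_i = \{ g(T) \mid T \text{ is a transversal of } i \}.
\]
The set $(C \times L) \setminus M_i$ is not a transversal of $i$, for otherwise $g$ would pick from it an element of $M_i$.
So some $r(i) \in \pi^{-1}(i)$ satisfies $N(r(i)) \subseteq M_i$.
Together with $r(t) = t$ for $t \in L$, this defines a section.

Take a path in $S_r$.
Each occurrence of a vertex $i \notin L$ is followed by an edge $i \re c t$ with $(c,t) \in N(r(i)) \subseteq M_i$.
Replace this occurrence by a transversal $T$ of $i$ with $g(T) = (c,t)$, so that $T \re c t$ is in $P$.
The preceding edge, if there is one, comes from an edge $t' \re{c'} s$ of $S$ with $t' \in L$ and $s \in \pi^{-1}(i)$.
Since $T$ meets $N(s)$, Adam has the edge $t' \re{c'} T$, which is therefore in $P$.

We obtain a path of $P$ with the same coloration.
It starts at $t$ if the original path starts at $t \in L$, and at a transversal of $i$ if the original path starts at $i \notin L$.
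In both cases,~\eqref{eq:P} gives the bound required for $r$ to be safe.
\end{proof}

\paragraph{Second step: several copies.}
Safe sections compose.
Indeed, let $r$ be safe for $S$ and $\pi$, and let $r'$ be safe for $S_r$ and a surjection $\pi' : I \to I'$.
Then $r \circ r'$ is a section of $\pi' \circ \pi$ with $S_{r \circ r'} = (S_r)_{r'}$, and it is safe by chaining the two inequalities.

\begin{lemma}\label{lem:copies}
For every integer $n \ge 2$, there are sections $r_1,\dots,r_n$ of $\pi$ such that the graph $Q$ on $I \times \{1,\dots,n\}$ defined by
\[
  (i,k) \re c (j,\ell) \text{ in } Q
  \quad\Longleftrightarrow\quad
  k \neq \ell \text{ and } i \re c j \text{ in } S_{r_k}
\]
satisfies $\val_Q(\pi(s),k) \le \val_S(s)$ for all $s$ and $k$.
\end{lemma}

\begin{proof}
Let $S'$ be the graph on $V(S) \times \{1,\dots,n\}$ with an edge $(s,k) \re c (s',\ell)$ whenever $s \re c s'$ in $S$ and $k \neq \ell$.
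The first projection is a morphism, so $\val_{S'}(s,k) \le \val_S(s)$.

The map $(s,k) \mapsto (\pi(s),k)$ is a composition of $n$ surjections, the $k$-th of which applies $\pi$ in copy $k$ and fixes the other copies.
No edge of $S'$ stays within a copy, and folding along these maps preserves that property.
We may therefore apply Lemma~\ref{lem:independent} $n$ times in succession.
The composite section is safe and has the form $(i,k) \mapsto (r_k(i),k)$.
Its folded graph is $Q$.
\end{proof}

\paragraph{Third step: the majority vote.}

\begin{lemma}\label{lem:majority}
If every fiber of $\pi$ has at most two elements, then $\pi$ has a safe section.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:copies} with $n = 3$.
For each $i$, at least two of $r_1(i), r_2(i), r_3(i)$ coincide; let $r(i)$ be their common value.

Let $i_0 \re{c_0} i_1 \re{c_1} \cdots$ be a path in $S_r$.
For each $m$, at least two indices $k$ satisfy $r_k(i_m) = r(i_m)$.
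We can thus choose such indices $k_0, k_1, \dots$ one after another, each different from the previous one.
Then $(i_0,k_0) \re{c_0} (i_1,k_1) \re{c_1} \cdots$ is a path in $Q$.
So $\val(c_0 c_1 \dots) \le \val_S(s)$ for every $s \in \pi^{-1}(i_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
Given $S$ and $\pi$, apply Lemma~\ref{lem:copies} with $n = 2$.
By Lemma~\ref{lem:majority} applied to $Q$, the projection $I \times \{1,2\} \to I$ has a safe section $q(i) = (i,k(i))$.
Put $r(i) = r_{k(i)}(i)$.
Then $r$ is a section of $\pi$, and $S_r = Q_q$, because in both graphs the edges leaving $i$ are those leaving $i$ in $S_{r_{k(i)}}$.
Therefore, for every $s$,
\[
  \val_{S_r}(\pi(s)) = \val_{Q_q}(\pi(s)) \le \val_Q(\pi(s),1) \le \val_S(s). \qedhere
\]
\end{proof}

\subsection{Adding a neutral color}

Let $\eps \notin C$, and write $\hat w$ for the word obtained from $w \in (C \cup \{\eps\})^\omega$ by erasing $\eps$.
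As in~\cite{CO25}, the extension of $\val$ by a neutral color is
\[
  \val^\eps(w) =
  \begin{cases}
    \val(\hat w) & \text{if } \hat w \text{ is infinite},\\
    \inf_{w' \in C^\omega} \val(\hat w w') & \text{otherwise}.
  \end{cases}
\]
Ohlmann notes without proof that his conjecture is equivalent to the statement of Corollary~\ref{cor:iff}.
We supply the implication that we need.

\begin{corollary}
If $\val$ is positional, then so is $\val^\eps$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:fold}, Lemma~\ref{lem:order} applies to $\val$.
Apply it first to the graph $W$ on $C^\omega$ with edges $cw \re c w$, where $\val_W(w) = \val(w)$, and let $z$ be the least vertex.
In $\overline W$, the word $z$ is a coloration from every vertex, so $uz$ is a coloration from $uw$.
Hence $\val(uz) \le \val(uw)$ for all $u \in C^*$ and $w \in C^\omega$.
The infimum defining $\val^\eps$ is therefore always attained at $w' = z$.
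Write $z = z_0 z'$ with $z_0 \in C$.

Let $G$ be a graph over $C \cup \{\eps\}$.
Define a graph $G'$ over $C$ on $V(G) \sqcup V(W)$, with the edges of $W$ and, for $v \in V(G)$, the edges
\[
\begin{array}{ll}
  v \re c v' & \text{if } G \text{ has a finite path from } v \text{ to } v' \text{ with coloration in } \eps^* c,\\[2pt]
  v \re{z_0} z' & \text{if } \eps^\omega \text{ is a coloration from } v \text{ in } G.
\end{array}
\]
Every vertex has an outgoing edge.
A coloration from $v \in V(G)$ in $G'$ is either $\hat w$, or $\hat w z$ with $\hat w$ finite, for some coloration $w$ from $v$ in $G$.
So the graph $U = \overline{G'}$ given by Lemma~\ref{lem:order} satisfies
$\val_U(v) = \val_{G'}(v) \le \val^\eps_G(v)$.

Add to $U$ the edges $u \re\eps u'$ for all $u \ge u'$.
The result $U^\eps$ is well-monotone.
By monotonicity, erasing $\eps$ from a coloration from $u$ in $U^\eps$ leaves the coloration of a finite or infinite path from $u$ in $U$.
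Finite paths can be prolonged, so $\val^\eps_{U^\eps}(u) \le \val_U(u)$.

For $v \in V(G)$, let $\phi(v)$ be the least $u$ such that $u \re c t$ in $U$ for every edge $v \re c t$ of $G'$.
The vertex $v$ qualifies, so $\phi(v) \le v$.
If $v \re c v'$ in $G$ with $c \in C$, then $\phi(v) \re c v' \ge \phi(v')$.
If $v \re\eps v'$ in $G$, then each edge $v' \re c t$ of $G'$ yields an edge $v \re c t$ of $G'$, so $\phi(v) \ge \phi(v')$.
Thus $\phi : G \to U^\eps$ is a morphism.
It is $\val^\eps$-preserving, since
\[
  \val^\eps_{U^\eps}(\phi(v)) \le \val_U(\phi(v)) \le \val_U(v) \le \val^\eps_G(v).
\]
When $G$ is the disjoint union of all graphs on ordinals less than $\kappa$, the graph $U^\eps$ is therefore $(\kappa,\val^\eps)$-universal.
The first part of Theorem~\ref{thm:main} concludes.
\end{proof}

\section{Conclusion}

Ohlmann's theorem parallels the equivalence between the axiom of choice and the well-ordering principle.
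A well-monotone graph yields safe representatives by taking minima, and safe representatives yield a well-monotone graph by Zermelo's recursion.
A neutral color shortens the passage from positionality to safe representatives, but the result holds without it.

\paragraph{An open problem.}
Our proofs use positionality on all game graphs, and ordering a graph involves games built on its powerset.
Can an infinite graph be ordered as in Lemma~\ref{lem:order} assuming positionality only for games no larger than the graph itself?

\end{document}
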